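\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Rd}{R^{\mathrm d}}
\title{The Price of Repeated Requests in Secure Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known converse for three-user secure coded caching relies on demands in which two users request the same file. We show that these demands carry a real cost. We study the model in which $K\ge3$ users always request distinct files from a library of $N\ge K$ files. For $1\le t\le K-2$, an explicit code attains rate $K/(t+1)$ with $1/(K-t)$ files less memory than the best known scheme. For $N\ge\binom K2+2$, we determine the exact tradeoff from rate $K$ down to rate $K/2$. For $N>\binom K2+2$, a placement that can also serve repeated requests securely, at any rate, cannot attain this segment beyond its first point. We further determine both endpoints for all $N\ge K$ and the first segment for $N=K+1$. For three users and cache size $1\le M\le N/2$, the optimal rate equals that of the unrestricted problem with $N-1$ files. For larger caches, we determine the three-user rate exactly when $N=3$ or the placement is linear, and within $1/(9N-12)$ otherwise. The main construction uses a mask that is uniform when the requests differ and vanishes when they coincide.
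\end{abstract}

\section{Introduction}

In secure coded caching, a server fills the caches of $K$ users and later answers their requests with one broadcast. Every user must decode its own file and remain ignorant of the rest of the library \cite{rpkp}. Fang, Liu, and Kang \cite{three} recently found the exact memory--rate tradeoff for three users. Each sloped line of their converse is derived with a demand in which two users request the same file. One might expect such demands to be the easy ones, since fewer files have to be delivered. We ask whether they are only a device of the proof or a real cost.

To answer this, we remove them from the model. The resulting problem also describes systems in which files are assigned and no two users receive the same one. We find that the tradeoff strictly improves. For three users and caches of at most $N/2$ files, the improvement is exactly that of deleting one file from the library.

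\subsection{Related Work}

The shared-link model is due to Maddah-Ali and Niesen \cite{mn}. Without security, distinct demands determine the worst-case rate in several solved regimes. This holds under uncoded placement when $N\ge K$ \cite{uncoded}. It also holds under arbitrary placement on the first segment when $N\ge K(K+1)/2$, where the tight converse of Yu et al.\ \cite{factor2} uses only distinct demands. Tian \cite{tian} studied individual demand types in small systems and the tension between them.

Ravindrakumar et al.\ \cite{rpkp} introduced file security. Their scheme splits files into secret shares and adds a separate key to every multicast message. Suthan et al.\ \cite{suthan} used repeated requests to lower its average rate. Fang et al.\ \cite{endpoints} showed that, for $N\ge3$, the optimal rate at unit memory is $K$ and the least memory for unit rate is $(N-1)(K-1)$. The best known intermediate family for general $K$ is
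\begin{equation}
(M,R)=\left(1+\frac{(N-1)t}{K-t},\ \frac K{t+1}\right),
\label{eq:known}
\end{equation}
obtained in \cite{joint} by sharing file differences. Schemes for distinct requests were given by Qi et al.\ under the additional requirement of demand privacy; see \cite[Table~I]{joint}. We know of no earlier result showing that the restriction to distinct requests changes the optimal secure tradeoff.

The closest work is \cite{three}. Besides the three-user boundary, it provides measures of the information held by cache pairs and triples, a two-cache bound, and a high-memory converse in which one user varies its request. We build on all three. That paper also finds an exceptional corner $(3/2,2)$ for three files. Under distinct requests, this corner appears for four files and belongs to a family with one member for every $K$.

\subsection{Results}

Memory $M$ and rate $R$ are measured in files. For distinct requests, we lower the memory in \eqref{eq:known} by $1/(K-t)$ for every $1\le t\le K-1$. At $t=K-1$ this recovers the endpoint of \cite{endpoints}, and the other points are new. For $N\ge\binom K2+2$, we prove
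\[
R\ge K-\binom K2\frac{M-1}{N-2}
\]
for arbitrary codes. This line joins $(1,K)$ to the new point with $t=1$. If $N>\binom K2+2$ and $M>1$, every placement that can serve repeated requests securely stays a definite distance above it. For $N=K+1$, the first segment ends at the corner $(K/(K-1),K-1)$. The two endpoints of the tradeoff agree with the unrestricted ones when $N>K$. When $N=K$, they improve to $(1,K-1)$ and $(K^2-3K+3,1)$.

For three users, we determine the tradeoff on $1\le M\le N/2$ for every $N\ge3$, and the whole tradeoff for $N=3$. For $N\ge4$, one segment remains, from $(N/2,3/2)$ to $(2N-2,1)$. We prove it optimal for linear placement with arbitrary delivery. For nonlinear placement we prove only that its rate is within $1/(9N-12)$ of the optimum.

\subsection{Proof Ideas}

Following \cite{three}, let $p=I(W_2;Z_1,Z_2\mid W_1)$, where $W_n$ is file $n$ and $Z_k$ is cache $k$. If users 1 and 2 can be served the same file securely, then $N-1$ files must be hidden from both, and $(N-1)p\le M-1$. Under distinct requests there are only $N-2$ such files. An averaging argument extends this count to coalitions of every size. For large libraries, its equality case has $(N-2)p=M-1$. An optimal code must therefore fail on repeated requests.

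The construction builds in this failure. Give file $n$ a field element $x_n$. In a message for two users requesting files $a$ and $b$, multiply the key by $x_a-x_b$. The mask is uniform whenever $a\ne b$. Each user can absorb one key into the share differences that it already stores. For larger multicast groups, a Vandermonde matrix replaces the factor $x_a-x_b$.

At high memory, one user can no longer run through the library while the others keep their requests. We use sequences of broadcasts and files in which each item gives some user a new file. The length of the sequence and the order of its items determine a supporting line.

Section~\ref{sec:model} states the results, and Section~\ref{sec:basic} collects basic facts. Section~\ref{sec:low} proves the low-memory bounds, which motivate the codes in Section~\ref{sec:codes}. Section~\ref{sec:high} proves the high-memory bounds and completes the proofs.

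\section{Model and Main Results}\label{sec:model}

Throughout, $N\ge K\ge3$. Write $[n]=\{1,\dots,n\}$ and $U_{a:b}=(U_a,\dots,U_b)$. The library $W=W_{[N]}$ consists of independent files, uniform on a common finite alphabet. Entropies and logarithmic alphabet sizes are divided by the file entropy, so $H(W_n)=1$. The server has private randomness independent of $W$. The caches $Z_1,\dots,Z_K$ and the broadcasts $X_{\bm d}$ are functions of $W$ and this randomness.

A demand $\bm d\in[N]^K$ is \emph{distinct} if its entries are pairwise different. For every distinct demand and every user $k$, a code must satisfy
\begin{equation}
H(W_{d_k}\mid Z_k,X_{\bm d})=0,\qquad
I(W_{[N]\setminus\{d_k\}};Z_k,X_{\bm d})=0.
\label{eq:model}
\end{equation}
It is an \emph{$(M,R)$ code} if every cache has size at most $M$ and every such broadcast has size at most $R$. A pair $(M,R)$ is achievable if $(M+\eta,R+\eta)$ codes exist for all $\eta>0$. Let $\Rd_{N,K}(M)$ be the least achievable rate. Let $R^\star_{N,K}(M)$ be the same quantity when all demands in $[N]^K$ must be served. Our converse bounds are continuous in $(M,R)$, so we prove them for $(M,R)$ codes. For $K=3$ we write $X_{abc}$ for $X_{(a,b,c)}$.

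The placement is \emph{linear} if the files and the placement randomness are uniform vectors over a finite field and each cache is a linear function of them. The delivery may still be nonlinear and use further randomness.

\subsection{Any Number of Users}

\begin{theorem}[Codes for Distinct Requests]\label{thm:codes}
The following pairs are achievable with linear placement:
\begin{enumerate}[label=(\roman*)]
\item $\bigl(1+\frac{(N-1)t-1}{K-t},\ \frac K{t+1}\bigr)$ for every integer $1\le t\le K-1$;
\item $\bigl(1+\frac{N-K}{K-1},\ K-1\bigr)$;
\item $(K^2-3K+3,\ 1)$, if $N=K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact Segments and Endpoints]\label{thm:general}
Every achievable pair has $M\ge1$ and $R\ge1$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $N\ge\binom K2+2$, then
\[
\Rd_{N,K}(M)=K-\binom K2\frac{M-1}{N-2},\qquad 1\le M\le1+\frac{N-2}{K-1}.
\]
\item If $N=K+1$, then $\Rd_{N,K}(M)=K-(K-1)(M-1)$ for $1\le M\le K/(K-1)$, and $(K/(K-1),K-1)$ is a corner.
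\item If $N>K$, then $\Rd_{N,K}(1)=K$ and the least memory for rate one is $(N-1)(K-1)$. If $N=K$, these two values are $K-1$ and $K^2-3K+3$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The Cost of Allowing Repetition]\label{thm:separation}
Let $N>\binom K2+2$. Suppose that the placement of an $(M,R)$ code also admits, for every demand that is not distinct, a broadcast of arbitrary length satisfying \eqref{eq:model}. Then
\[
R\ge K-\binom K2\frac{M-1}{N-2}
+\frac{\bigl(N-2-\binom K2\bigr)(M-1)}{(N-1)(N-2)(N-3)}.
\]
In particular, $R^\star_{N,K}(M)>\Rd_{N,K}(M)$ for $1<M\le1+\frac{N-2}{K-1}$.
\end{theorem}

\subsection{Three Users}

\begin{theorem}[Three Users With Distinct Requests]\label{thm:three}
For $N=3$ and $M\ge1$,
\[
\Rd_{3,3}(M)=\max\left\{3-M,\ 2-\frac M3,\ 1\right\}.
\]
For $N\ge4$ and $1\le M\le N/2$,
\[
\Rd_{N,3}(M)=
\begin{cases}
\max\{5-2M,\ \frac72-M\},&N=4,\\[1mm]
\dfrac{3(N-1-M)}{N-2},&N\ge5.
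\end{cases}
\]
For $N\ge4$ and $N/2\le M\le2N-2$,
\begin{equation}
\frac{5N-6-M}{3N-4}-\frac1{9N-12}\le\Rd_{N,3}(M)\le\frac{5N-6-M}{3N-4},
\label{eq:last}
\end{equation}
and the right side is the exact optimum under linear placement.
\end{theorem}

By \cite[Th.~1]{three}, $R^\star_{2,3}(M)=\max\{3-M,1\}$. For $N\ge3$, the same theorem shows that $R^\star_{N,3}$ interpolates linearly between the points in the middle column of Table~\ref{tab:corners}. Comparison with Theorem~\ref{thm:three} gives, for arbitrary codes,
\begin{equation}
\Rd_{N,3}(M)=R^\star_{N-1,3}(M),\qquad N\ge3,\quad 1\le M\le \frac N2.
\label{eq:onefile}
\end{equation}
It also gives $\Rd_{N,3}(M)<R^\star_{N,3}(M)$ for all $N\ge3$ and $1<M<2N-2$.

\begin{table}[!t]
\centering
\caption{Three-user boundary points. For $N\ge4$, the last segment in the right column is proved optimal under linear placement. All other segments are optimal among arbitrary codes.}
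\label{tab:corners}
\begin{tabular}{lll}
\toprule
&All demands \cite{three}&Distinct demands\\
\midrule
$N=3$&$(1,3),(\frac32,2),(2,\frac32),(4,1)$&$(1,2),(\frac32,\frac32),(3,1)$\\[1mm]
$N=4$&$(1,3),(\frac52,\frac32),(6,1)$&$(1,3),(\frac32,2),(2,\frac32),(6,1)$\\[1mm]
$N\ge5$&$(1,3),(\frac{N+1}2,\frac32),(2N-2,1)$&$(1,3),(\frac N2,\frac32),(2N-2,1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetry and Share Bounds}\label{sec:basic}

\subsection{Symmetric Codes}

Relabeling users or files preserves the set of distinct demands. We may therefore symmetrize as in \cite{tian,three}, by running an independent copy of the code for each relabeling on a separate part of the files. This preserves $(M,R)$ and linearity of the placement. In the resulting \emph{symmetric} code, an entropy is unchanged when one relabeling is applied to all its files, caches, and demands.

The files are independent, so $I(W_i;Z_{\mathcal K}\mid W_A)=I(W_i;Z_{\mathcal K},W_A)$ for $i\notin A$. This quantity is nondecreasing in $A$. For a symmetric code, a user set $\mathcal K$, and $r\le\ell\le m\le N$ with $r<N$, the chain rule thus gives
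\begin{equation}
I(W_{\ell+1:m};Z_{\mathcal K}\mid W_{[\ell]})
\ge(m-\ell)\,I(W_{r+1};Z_{\mathcal K}\mid W_{[r]}).
\label{eq:tail}
\end{equation}

\subsection{Share Bounds}

The following facts are known for the unrestricted model \cite{three,joint}. We check that distinct demands suffice.

\begin{lemma}[Share Bounds]\label{lem:share}
In an $(M,R)$ code, each cache is independent of $W$. For a distinct demand $\bm d$ and $X=X_{\bm d}$,
\begin{align}
&I(W_{[N]\setminus\{d_k\}};W_{d_k},Z_k,X)=0,\label{eq:view}\\
&H(Z_k\mid X,W_{d_k})\le M-1,\label{eq:cache}\\
&H(X\mid Z_k,W)=H(X\mid Z_k,W_{d_k})=H(X\mid Z_k)-1\le R-1.\label{eq:excess}
\end{align}
In particular, $M\ge1$ and $R\ge1$.
\end{lemma}

\begin{proof}
Since $W_{d_k}$ is a function of $(Z_k,X)$, security gives \eqref{eq:view}. A demand with $d_k\ne1$ shows that $I(W_1;Z_k)=0$. A demand with $d_k=1$ shows that $I(W_{2:N};Z_k\mid W_1)=0$. Hence $I(W;Z_k)=0$.

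Another user's security makes $W_{d_k}$ independent of $X$. Decoding then gives $H(Z_k\mid X)=1+H(Z_k\mid X,W_{d_k})$, which proves \eqref{eq:cache}. Exchanging $Z_k$ and $X$ gives the second equality in \eqref{eq:excess}. The first follows from \eqref{eq:view}.
\end{proof}

\section{The Low-Memory Converse}\label{sec:low}

\subsection{Information in Cache Coalitions}

Fix a symmetric $(M,R)$ code. Put $a=M-1$ and $X=X_{(1,2,\dots,K)}$. For $2\le j\le K$, define
\[
\gamma_j=\frac1{j-1}\,I(W_j;Z_{[j]}\mid W_{[j-1]}),\qquad 0\le\gamma_j\le\frac1{j-1}.
\]
The coordinates of \cite{three} are $p=\gamma_2$ and $q=2\gamma_3$. User $j$ decodes $W_j$, so
\[
H(X\mid W_{[j-1]},Z_{[j-1]})\ge H(W_j\mid W_{[j-1]},Z_{[j]})+H(X\mid W_{[j]},Z_{[j]}).
\]
Summing over $j$ gives the successive-decoding bound of \cite{factor2},
\begin{equation}
K-R\le\sum_{j=2}^K(j-1)\gamma_j.
\label{eq:peel}
\end{equation}
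The same single demand limits the terms on the right.

\begin{lemma}[Coalition Budget]\label{lem:budget}
For $2\le j\le K$,
\begin{equation}
\sum_{i=2}^{j-1}\gamma_i+(N-j)\gamma_j\le a.
\label{eq:budget}
\end{equation}
\end{lemma}

\begin{proof}
For $j\le m\le N$, let
\[
h(j,m)=\frac1{j-1}H(Z_{2:j}\mid Z_1,X,W_{[m]}).
\]
By \eqref{eq:cache}, $h(2,2)\le a$. By \eqref{eq:view} for user 1, $I(W_{j+1:m};Z_1,X\mid W_{[j]})=0$. Together with \eqref{eq:tail}, this gives
\begin{align}
(j-1)\bigl(h(j,j)-h(j,m)\bigr)
&=I(W_{j+1:m};Z_{2:j}\mid Z_1,X,W_{[j]})\nonumber\\
&=I(W_{j+1:m};Z_{[j]},X\mid W_{[j]})\nonumber\\
&\ge(m-j)(j-1)\gamma_j.
\label{eq:drop}
\end{align}
Taking $m=N$ yields $(N-j)\gamma_j\le h(j,j)$.

Now let $j<K$. Apply one permutation of $\{2,\dots,j+1\}$ to both users and files. This fixes the demand and the collection $C=(Z_1,X,W_{[j+1]})$. By symmetry and conditioning, the increments $H(Z_i\mid Z_{2:i-1},C)$ are nonincreasing for $2\le i\le j+1$. So are their running averages. Hence
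\[
h(j+1,j+1)\le h(j,j+1)\le h(j,j)-\gamma_j,
\]
where the last step is \eqref{eq:drop} with $m=j+1$. By induction, $h(j,j)\le a-\sum_{i=2}^{j-1}\gamma_i$ for all $2\le j\le K$, which proves \eqref{eq:budget}.
\end{proof}

\subsection{Supporting Lines}

\begin{proposition}[Low-Memory Lines]\label{prop:low}
If $N=K$, then
\begin{equation}
R\ge K-1-(K-2)a.\label{eq:lowK}
\end{equation}
If $N>K$, then
\begin{equation}
R\ge K-(K-1)a,\qquad R\ge K-\frac1{K-1}-(K-2)a.\label{eq:lowK1}
\end{equation}
If $N\ge\binom K2+2$, then
\begin{equation}
R\ge K-\binom K2\frac a{N-2}+\frac{N-2-\binom K2}{N-3}\left(\frac a{N-2}-p\right),
\label{eq:lowlarge}
\end{equation}
and the last term is nonnegative.
\end{proposition}

\begin{proof}
Take $j=K$ in \eqref{eq:budget}. For $N=K$, it gives $\sum_{i=2}^{K-1}\gamma_i\le a$, so the right side of \eqref{eq:peel} is at most $(K-2)a+1$. For $N>K$, it gives $\sum_{i=2}^K\gamma_i\le a$. The right side of \eqref{eq:peel} is then at most $(K-1)a$, and also at most $(K-2)a+\gamma_K$. This proves \eqref{eq:lowK} and \eqref{eq:lowK1}.

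Let $N\ge\binom K2+2$, so that $N\ge K+2$. For $1\le j\le K$, define
\[
u_j=\sum_{i=2}^j\left(\frac a{N-2}-\gamma_i\right),\qquad v_j=\frac{u_j}{N-j-1}.
\]
Inequality \eqref{eq:budget} reads $u_{j-1}+(N-j)(u_j-u_{j-1})\ge0$. Equivalently, $v_j\ge v_{j-1}$. Thus $0=v_1\le v_2\le\dots\le v_K$. Summation by parts gives
\begin{align*}
\binom K2\frac a{N-2}-\sum_{j=2}^K(j-1)\gamma_j
&=(K-1)u_K-\sum_{j=2}^{K-1}u_j\\
&\ge v_K\Bigl[(K-1)(N-K-1)-\sum_{j=2}^{K-1}(N-j-1)\Bigr]\\
&=v_K\left(N-2-\binom K2\right).
\end{align*}
Use $v_K\ge v_2\ge0$ and substitute into \eqref{eq:peel}.
\end{proof}

\subsection{Why Optimal Placements Exclude Repetition}

For $N>\binom K2+2$, a symmetric code on the line of Theorem~\ref{thm:general}(i) must have $p=a/(N-2)$. A repeated request forbids this value when $a>0$.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Symmetrize the code together with its additional broadcasts. Let $X'$ serve the demand $(1,1,2,\dots,2)$. The proofs of \eqref{eq:view} and \eqref{eq:cache} apply to users 1 and 2, because user 3 does not request $W_1$. As in the two-cache bound of \cite{three},
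\[
(N-1)p\le I(W_{2:N};Z_1,Z_2\mid W_1)
\le I(W_{2:N};Z_2\mid W_1,Z_1,X')
\le H(Z_2\mid W_1,X')\le a.
\]
Substitute $p\le a/(N-1)$ into \eqref{eq:lowlarge}. The last assertion of the theorem follows by comparison with Theorem~\ref{thm:general}(i), whose achievability is proved next.
\end{proof}

\section{Constructions for Distinct Requests}\label{sec:codes}

Let $\F$ be a finite field of characteristic two with at least $N$ elements. Fix distinct $x_1,\dots,x_N\in\F$. We verify security in the same way for all three codes. If $(Z_k,X_{\bm d})$ is a function of $W_{d_k}$ and of a variable $G_k$ independent of the library, then it is independent of the unrequested files.

\subsection{A Three-User Example}

For each file, draw three shares $Y_{n,1},Y_{n,2},Y_{n,3}\in\F$ uniformly subject to
\[
W_n=(Y_{n,1}+Y_{n,2},\ Y_{n,1}+Y_{n,3}).
\]
Let $s_{12},s_{13},s_{23}$ be independent uniform keys. For each pair $i<j$, the server sends
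\[
Q_{ij}=Y_{d_i,j}+Y_{d_j,i}+(x_{d_i}+x_{d_j})s_{ij}.
\]
User 1 stores the $N$ symbols
\[
Y_{n,1}+Y_{1,1}+(x_n+x_1)s_{12}\quad(2\le n\le N),\qquad s_{12}+s_{13}.
\]
From these it forms $Y_{d_1,1}+Y_{d_j,1}+(x_{d_1}+x_{d_j})s_{1j}$ for $j=2,3$. Adding $Q_{1j}$ gives $Y_{d_1,1}+Y_{d_1,j}$, so it decodes its file. The remaining symbol $Q_{23}$ is masked by $s_{23}$, because $d_2\ne d_3$. The other users are treated symmetrically. The code attains $(N/2,3/2)$, whereas serving all demands at this rate requires $M=(N+1)/2$.

\subsection{The General Multicast Code}

We prove Theorem~\ref{thm:codes}(i). The multicast groups are those of \cite{mn,rpkp}, and the use of $N-1$ differences follows \cite{joint}. The new ingredient is the form of the mask. Fix $t$. A \emph{packet} is a vector in $\F^t$. The letters $\tau$ and $T$ denote subsets of $[K]$ of sizes $t$ and $t+1$. We omit braces around singletons.

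\subsubsection{Shares}
For a family of packets $y=(y_\tau)$, put $(\delta y)_T=\sum_{j\in T}y_{T\setminus j}$. Fix a user $k$. If $k\in T$, then $(\delta y)_T$ is $y_{T\setminus k}$ plus packets whose indices contain $k$. Hence
\begin{equation}
y\longmapsto\bigl((y_\tau)_{\tau\ni k},\ ((\delta y)_T)_{T\ni k}\bigr)
\label{eq:bijection}
\end{equation}
is a bijection. If $k\notin T$, then $(\delta y)_T=\sum_{j\in T}(\delta y)_{(T\setminus j)\cup k}$, since every packet on the right whose index contains $k$ occurs twice.

The image of $\delta$ therefore has dimension $t\binom{K-1}t$ over $\F$. Take it as the file alphabet. Independently for each $n$, draw $Y_n$ uniformly subject to $\delta Y_n=W_n$. The packets $W_{n,T}$ with $T\ni k$ determine $W_n$. By \eqref{eq:bijection}, the shares $(Y_{n,\tau})_{n\in[N],\,\tau\ni k}$ are jointly independent of the library.

\subsubsection{Placement and Delivery}
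Independently for each $T$, draw scalars $(s_{T\setminus j,j})_{j\in T}$ uniformly subject to having sum zero. Call them the keys of $T$. This defines $s_{\tau,j}$ for all $j\notin\tau$. Put
\[
\theta_n=(x_n,x_n^2,\dots,x_n^t),\qquad
E_{\tau,j}(n)=Y_{n,\tau}+s_{\tau,j}\theta_n.
\]
For each $\tau$, fix $j_\tau\notin\tau$. Every user in $\tau$ stores
\begin{align*}
&E_{\tau,j_\tau}(n)+E_{\tau,j_\tau}(1),&&2\le n\le N,\\
&s_{\tau,j}+s_{\tau,j_\tau},&&j\notin\tau\cup j_\tau.
\end{align*}
For each $T$, the server sends
\[
Q_T=\sum_{j\in T}E_{T\setminus j,j}(d_j).
\]
A file has $t\binom{K-1}t=(K-t)\binom{K-1}{t-1}$ symbols. A cache has $\bigl((N-1)t+K-t-1\bigr)\binom{K-1}{t-1}$ symbols, and the broadcast has $t\binom K{t+1}$. These counts give the claimed pair.

\subsubsection{Decoding and Security}
Since $E_{\tau,j}(n)=E_{\tau,j_\tau}(n)+(s_{\tau,j}+s_{\tau,j_\tau})\theta_n$, a user in $\tau$ can compute $E_{\tau,j}(n)+E_{\tau,j}(n')$ for all $j\notin\tau$ and all $n,n'$. The keys of $T$ sum to zero, so $W_{n,T}=\sum_{j\in T}E_{T\setminus j,j}(n)$. For $k\in T$, it follows that
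\begin{equation}
Q_T+W_{d_k,T}=\sum_{j\in T\setminus k}\bigl(E_{T\setminus j,j}(d_j)+E_{T\setminus j,j}(d_k)\bigr).
\label{eq:decode}
\end{equation}
Every index $T\setminus j$ on the right contains $k$. User $k$ can compute that side and hence decodes $W_{d_k}$.

The mask in $Q_T$ is $\sum_{j\in T}s_{T\setminus j,j}\theta_{d_j}$. Because the requests are distinct, the $t+1$ vectors $(1,\theta_{d_j})$, $j\in T$, form an invertible Vandermonde matrix. The map from zero-sum keys to masks is thus a bijection onto $\F^t$, and the mask is uniform.

Let $G_k$ consist of the shares with $\tau\ni k$, the keys of all $T\ni k$, and the packets $Q_T$ with $T\not\ni k$. Each of these packets has a uniform mask independent of everything else in $(W,G_k)$. Hence $G_k$ is independent of $W$. It determines $Z_k$. By \eqref{eq:decode}, it determines the remaining packets together with $W_{d_k}$. This proves security.

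\subsection{A Code of Rate $K-1$}

We prove Theorem~\ref{thm:codes}(ii). The code stores sums across files, as in \cite{cfl}, and uses keys whose sum depends on the library, as in \cite{endpoints,three}.

Let the file alphabet be $\mathcal V=\F^K/\langle(1,\dots,1)\rangle$, and let $b_k\in\mathcal V$ be the class of the $k$th unit vector. Draw $Y_n\in\F^K$ uniformly subject to $W_n=\sum_kY_{n,k}b_k$. Put $m=N-K$. Draw $S_1,\dots,S_K\in\mathcal V$ uniformly subject to $\sum_kS_k=\sum_nx_n^mW_n$, with $0^0=1$. User $k$ stores the $K-1+m$ symbols
\[
S_k,\qquad \sum_nx_n^iY_{n,k}\quad(0\le i<m).
\]

For a distinct demand, let $f(x)=x^m+f_0(x)$ be the monic polynomial whose roots are the $m$ points $x_n$ of the files that nobody requests. Since $\deg f_0<m$, user $k$ can compute
\[
L_k=S_k+\Bigl(\sum_nf_0(x_n)Y_{n,k}\Bigr)b_k.
\]
These vectors satisfy $\sum_kL_k=\sum_nf(x_n)W_n=\sum_kf(x_{d_k})W_{d_k}$. Thus the $K$ vectors $Q_k=L_k+f(x_{d_k})W_{d_k}$ sum to zero, and the server sends $K-1$ of them. User $k$ decodes from $Q_k$, because $f(x_{d_k})\ne0$.

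Any $K-1$ keys are jointly uniform and independent of the shares. Let $G_k$ consist of $(Y_{n,k})_n$, the key $S_k$, and any $K-2$ of the vectors $Q_j$ with $j\ne k$. Then $G_k$ is independent of $W$, and $(G_k,W_{d_k})$ determines the cache and all $Q_j$. This proves security.

\subsection{Unit Rate for Permutation Demands}

We prove Theorem~\ref{thm:codes}(iii). Let $N=K$. Since $|\F|\ge4$, there are nonzero $w_1,\dots,w_K\in\F$ with sum zero. Draw $Y_n\in\F^K$ uniformly subject to $W_n=\sum_jw_jY_{n,j}$, and send the single symbol $X=\sum_jY_{d_j,j}$. Then
\[
w_kX+W_{d_k}=\lambda_{k,\bm d},\qquad
\lambda_{k,\bm d}=\sum_{j\ne k}\bigl(w_kY_{d_j,j}+w_jY_{d_k,j}\bigr).
\]
User $k$ stores a basis of the span of the forms $\lambda_{k,\bm d}$, so it can decode. These forms involve only the $K(K-1)$ variables $G_k=(Y_{n,j})_{n\in[N],\,j\ne k}$, which are independent of $W$. Security follows.

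The arrays $Y_{n,j}=\alpha_j+\beta_n$, $j\ne k$, form a space of dimension $2K-2$. Since $\bm d$ is a permutation and $\sum_{j\ne k}w_j=w_k$, on this space
\[
\lambda_{k,\bm d}=\sum_{j\ne k}(w_k+w_j)\alpha_j+w_k\sum_n\beta_n.
\]
The right side does not depend on $\bm d$. All the forms therefore vanish on a common subspace of dimension $2K-3$. Their span has dimension at most $K(K-1)-(2K-3)=K^2-3K+3$. This completes the proof of Theorem~\ref{thm:codes}.

\section{The High-Memory Converse}\label{sec:high}

\subsection{Recovery Chains}

The next lemma extends the star and pivot argument of \cite{three} to sequences in which several users change their requests. An \emph{item} is a broadcast or a file. The broadcast $X_{\bm d}$ assigns file $d_k$ to user $k$. The item $W_n$ assigns file $n$ to every user.

A \emph{recovery chain} is a sequence of items $C_1,\dots,C_L$ in which $C_1$ is a broadcast and each later item has an \emph{owner} $o(i)$. The owner must be a user to whom $C_i$ assigns a file that no earlier item assigned to it. Let $c_k$ count the broadcasts that are owned by other users and precede the last item owned by $k$. Set $c_k=0$ if $k$ owns no item. The \emph{cost} of the chain is $c=\sum_kc_k$.

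\begin{lemma}[Chain Inequality]\label{lem:chain}
A recovery chain of length $L$ and cost $c$ gives, for every $(M,R)$ code,
\[
M+c(R-1)\ge L-N.
\]
\end{lemma}

\begin{proof}
For $i\ge2$, let $n_{k,i}=1$ if $C_i$ assigns a new file to user $k$, and let $n_{k,i}=0$ otherwise. Define
\[
\xi_{k,i}=H(C_i\mid C_{[i-1]},Z_k)-n_{k,i}.
\]
The tuple $(C_{[i-1]},Z_k)$ determines all files assigned to $k$ earlier. Hence $\xi_{k,i}\le0$ if $C_i$ is a file. By \eqref{eq:excess}, $\xi_{k,i}\le R-1$ if $C_i$ is a broadcast.

The new files assigned to $k$ by $C_2,\dots,C_\ell$ are determined by $(C_{[\ell]},Z_k)$. By security, they are independent of $(C_1,Z_k)$. Thus $\sum_{i=2}^\ell\xi_{k,i}\ge0$ for every $\ell$. Choosing the last index owned by $k$ gives
\begin{equation}
\sum_{i:\,o(i)=k}\xi_{k,i}\ge-c_k(R-1).
\label{eq:owned}
\end{equation}
Let $r=o(L)$ and $\mathcal I=\{i\ge2:o(i)\ne r\}$. Since $H(C_i\mid C_{[i-1]})\ge1+\xi_{o(i),i}$,
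\[
M\ge\sum_{i\in\mathcal I}I(Z_r;C_i\mid C_{[i-1]})
\ge\sum_{i\in\mathcal I}(1-n_{r,i})+\sum_{i\in\mathcal I}\xi_{o(i),i}-\sum_{i\in\mathcal I}\xi_{r,i}.
\]
The first sum on the right equals $\sum_{i=2}^L(1-n_{r,i})\ge L-N$. The second is at least $-(c-c_r)(R-1)$ by \eqref{eq:owned}. The third is at most $c_r(R-1)$.
\end{proof}

\begin{proposition}[Unit Rate]\label{prop:unit}
If $(M,1)$ is achievable, then $M\ge(N-1)(K-1)$ for $N>K$, and $M\ge K^2-3K+3$ for $N=K$.
\end{proposition}

\begin{proof}
At rate one, only the length of the chain matters. Let $N>K$. To give file $n$ to user $k$, first move any other user requesting $n$ to a file that nobody requests, and then change $d_k$ to $n$. Thus some sequence of distinct demands changes one request at a time and covers all $KN$ user--file pairs. Keep its first demand and each demand that covers a new pair. The first covers $K$ pairs, and each later one covers exactly one new pair. The chain has length $1+K(N-1)$.

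Let $N=K$, and start with the identity demand. For $m=2,\dots,K-1$ in turn, append the transposition of $1$ and $m$. Follow it, for each $1<i<m$, by the two demands
\[
(d_1,d_i,d_m)=(i,m,1),\qquad(d_1,d_i,d_m)=(m,1,i),
\]
with $d_j=j$ elsewhere. Their owners are $i$ and $m$, and the transposition is owned by user $m$. This adds $\sum_{m=2}^{K-1}(2m-3)=(K-2)^2$ items. Next append $W_1,\dots,W_{K-1}$, owned by user $K$. Finally, for each $i<K$, append the transposition of $i$ and $K$, owned by user $i$. The length is $1+(K-2)^2+2(K-1)=K^2-2K+3$. Apply Lemma~\ref{lem:chain} in both cases.
\end{proof}

\begin{proposition}[Two Three-User Lines]\label{prop:high}
For $K=3$, every $(M,R)$ code satisfies
\begin{align}
M+(3N-6)(R-1)&\ge2N-3\qquad(N\ge3),\label{eq:A}\\
M+(3N-3)(R-1)&\ge2N-2\qquad(N\ge4).\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
In the following chains, $n$ runs from $4$ to $N$ and the braces show the owners. The chain
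\[
X_{123},\ \underbrace{X_{132}}_{2},\ \underbrace{W_2,W_3,(X_{n23})_n}_{1},\
\underbrace{X_{213},(X_{1n3})_n}_{2},\ \underbrace{W_1,(W_n)_n}_{3}
\]
has length $3N-3$ and $(c_1,c_2,c_3)=(1,N-3,2N-4)$. It gives \eqref{eq:A}. For $N\ge4$, the chain
\[
X_{123},\ \underbrace{(X_{n23})_n}_{1},\ \underbrace{X_{413}}_{2},\ \underbrace{W_1}_{3},\
\underbrace{X_{213},X_{321}}_{1},\ \underbrace{W_3,(X_{1n3})_n}_{2},\ \underbrace{W_2,(W_n)_n}_{3}
\]
has length $3N-2$ and $(c_1,c_2,c_3)=(1,N-1,2N-3)$. It gives \eqref{eq:B}.
\end{proof}

\subsection{The Last Segment Under Linear Placement}

For $N\ge4$, the line \eqref{eq:A} passes through $(N/2,3/2)$ and the line \eqref{eq:B} passes through $(2N-2,1)$. To obtain the line through both points, we use intersections of cache subspaces.

\begin{proposition}[Linear-Placement Bound]\label{prop:linear}
For $K=3$ and $N\ge4$, every $(M,R)$ code with linear placement satisfies
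\begin{equation}
M+(3N-4)(R-1)\ge2N-2.
\label{eq:linear}
\end{equation}
\end{proposition}

\begin{proof}
Take a symmetric code. Identify each cache and file with its space of linear forms. The entropy of a subspace is its normalized dimension, and $H(U'\mid U)$ is the normalized dimension of $U'$ modulo $U$. Each sum $Z_k+W_1+\dots+W_N$ is direct. Write $W_{134}=W_1+W_3+W_4$, and similarly for other index sets. For any random variable $X$ and subspaces $U,U'$,
\begin{align}
H(X\mid U+U')+H(X\mid U\cap U')&\le H(X\mid U)+H(X\mid U'),\label{eq:modular}\\
H(U'\mid U)&\ge H(X\mid U)-H(X\mid U+U').\label{eq:witness}
\end{align}
The first follows from submodularity of $H(X,\cdot)$ and modularity of dimension. The second is $H(U'\mid U)\ge I(X;U'\mid U)$.

\emph{Bounds for one demand.} For a distinct demand, put $X=X_{\bm d}$ and
\[
P_k=Z_k+W_{d_k},\qquad D_{\bm d}=P_2\cap P_3,\qquad T_{\bm d}=P_1\cap P_2\cap P_3.
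\]
Let $e_j$ be the entropy of $X$ given the intersection of $j$ of the spaces $P_k$. Intersections are taken copy by copy in the symmetrized code, so $e_j$ depends neither on the demand nor on the chosen users. By \eqref{eq:excess} and \eqref{eq:modular},
\begin{equation}
e_1\le R-1,\qquad e_2\le2e_1,\qquad e_3\le3e_1,
\label{eq:e}
\end{equation}
and
\[
H(X\mid P_2+P_3)\le2e_1-e_2,\qquad H(X\mid P_1+D_{\bm d})\le e_1+e_2-e_3.
\]
Equation \eqref{eq:excess} also gives $H(X\mid Z_k)=1+e_1$ and $H(X\mid Z_k+W)=e_1$. Put $\nu=1+e_1-e_3$. Then \eqref{eq:witness} yields
\begin{align}
H(T_{\bm d}\mid Z_k+W_A)=H(T_{\bm d}\mid Z_k)&\ge\nu\qquad(d_k\notin A),\label{eq:T}\\
H(D_{\bm d}\mid Z_1+W)&\ge e_3-e_2,\label{eq:D}\\
H(Z_2\mid Z_3+W)&\ge e_2-e_1.\label{eq:Z}
\end{align}
The equality in \eqref{eq:T} holds because $P_k\cap(Z_k+W_A)=Z_k$.

Let $B=Z_1+Z_2+W_{134}$ and $g=I(W_4;Z_2,Z_3\mid W_{123})$. Symmetry and decoding give $1-g=H(W_2\mid B)\le H(X_{123}\mid B)$. For the demand $(1,2,3)$, the space $B$ contains $P_1$. Hence
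\begin{equation}
g\ge1-e_1,\qquad H(D_{123}\mid B)\ge1-g-e_1-e_2+e_3.
\label{eq:g}
\end{equation}

\emph{A chain of subspaces.} Define
\[
J=(Z_2+W_{12})\cap(Z_3+W_{13}),\qquad J_2=J\cap B,\qquad J_1=J\cap(Z_1+W_{134}).
\]
Then $J_1\subseteq J_2\subseteq J$. The space $J_1$ contains
\[
T_{123},\quad T_{423},\quad T_{413},\quad W_1,\quad T_{321}.
\]
The first one, two, three, and four of these spaces lie in $Z_1+W_1$, $Z_2+W_2$, $Z_3+W_3$, and $Z_1+W_{14}$, respectively. By \eqref{eq:T}, adding them in order increases the entropy by at least $\nu,\nu,\nu,1,\nu$. Therefore $H(J_1)\ge1+4\nu$.

The space $J_2$ contains $D_{213}=(Z_2+W_1)\cap(Z_3+W_3)$. This space contains $T_{n13}$ for each of the $N-3$ indices $n\notin\{1,3,4\}$. Modulo $Z_1+W_{134}$, the spaces $T_{n13}$ lie in different summands $W_n$, and they all vanish modulo $Z_1+W$. By \eqref{eq:T} and \eqref{eq:D},
\[
H(J_2\mid J_1)\ge H(D_{213}\mid Z_1+W_{134})\ge(N-3)\nu+e_3-e_2.
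\]
Finally, $D_{123}\subseteq J$ and $J_2\subseteq B$, so $H(J\mid J_2)\ge H(D_{123}\mid B)$. Adding the three increments and using \eqref{eq:g} gives
\begin{equation}
H(J)\ge2+(N+1)\nu-g-e_1-2e_2+2e_3.
\label{eq:J}
\end{equation}

\emph{The memory bound.} Each cache is independent of the library. Expanding the entropies therefore gives $H(J)=1+I(Z_2;Z_3\mid W_{123})$ and
\[
I(Z_2;Z_3\mid W)=I(Z_2;Z_3\mid W_{123})+I(W_{4:N};Z_2,Z_3\mid W_{123}).
\]
The last term is at least $(N-3)g$ by \eqref{eq:tail}. Using \eqref{eq:Z}, \eqref{eq:J}, \eqref{eq:g}, and \eqref{eq:e} in this order, we obtain
\begin{align*}
M&\ge I(Z_2;Z_3\mid W)+H(Z_2\mid Z_3,W)\\
&\ge H(J)-1+(N-3)g+e_2-e_1\\
&\ge1+(N+1)\nu+(N-4)g-2e_1-e_2+2e_3\\
&\ge2N-2+3e_1-e_2-(N-1)e_3\\
&\ge2N-2-(3N-4)(R-1).\qedhere
\end{align*}
\end{proof}

\begin{remark}[Repeated Requests Without Secrecy]
Identity \eqref{eq:decode} holds for every demand, so the multicast code loses only security when requests repeat. For $K=3$ and $N\ge4$, any code that can deliver all demands at rate $R$, securely or not for the repeated ones, satisfies \eqref{eq:linear} even with nonlinear placement. Indeed, after the first item, Lemma~\ref{lem:chain} uses only decoding and the rate bound. The chain
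\[
X_{123},\ \underbrace{(X_{n23})_{n\ne1}}_{1},\ \underbrace{W_3,(X_{1n3})_{n\ne2,3}}_{2},\ \underbrace{(W_n)_{n\ne3}}_{3}
\]
has length $3N-2$ and cost $0+(N-1)+(2N-3)=3N-4$.
\end{remark}

\subsection{Completion of the Proofs}

One-time pads attain $(1,K)$ \cite{rpkp}. Memory sharing preserves achievability, and it preserves linear placement over a common field.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:share} gives $M,R\ge1$. In (i), the converse is \eqref{eq:lowlarge}, and the line joins $(1,K)$ to the point $t=1$ of Theorem~\ref{thm:codes}(i). In (ii), the first line of \eqref{eq:lowK1} joins $(1,K)$ to the point of Theorem~\ref{thm:codes}(ii). The second line passes through that point with a different slope, so it is a corner.

In (iii), the lower bounds are \eqref{eq:lowK}, \eqref{eq:lowK1}, and Proposition~\ref{prop:unit}. For $N>K$, they are attained by one-time pads and by Theorem~\ref{thm:codes}(i) with $t=K-1$. For $N=K$, they are attained by Theorem~\ref{thm:codes}(ii) and (iii).
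\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
One-time pads and Theorem~\ref{thm:codes} attain all points in the right column of Table~\ref{tab:corners}. For $N=3$, the converse consists of \eqref{eq:lowK}, \eqref{eq:A}, and $R\ge1$. For $M\le N/2$, it is \eqref{eq:lowK1} when $N=4$ and \eqref{eq:lowlarge} when $N\ge5$. For $N\ge4$, adding \eqref{eq:A} and \eqref{eq:B} with weights $1/3$ and $2/3$ gives
\[
M+(3N-4)(R-1)\ge2N-2-\tfrac13,
\]
which is the lower bound in \eqref{eq:last}. Proposition~\ref{prop:linear} removes the term $1/3$ under linear placement.
\end{proof}

\section{Conclusion}

Repeated requests raise the optimal rate of secure coded caching for three users with any $N\ge3$, and for $K$ users when $N=K$ or $N>\binom K2+2$. For three users and $1\le M\le N/2$, identity \eqref{eq:onefile} puts their price at exactly one file of the library. The codes that exploit their absence use masks that depend on the requests being different.

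Three cases remain open. For three users and $N\ge4$, we have not closed the gap in \eqref{eq:last} for nonlinear placement. For $K\ge4$, we have not determined the first segment when $N=K$ or $K+2\le N\le\binom K2+1$. We also do not know whether the multicast codes with $2\le t\le K-2$ are optimal.

\begin{thebibliography}{10}
\bibitem{rpkp}
V.~Ravindrakumar, P.~Panda, N.~Karamchandani, and V.~M. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~3, 2018.

\bibitem{three}
H.~Fang, N.~Liu, and W.~Kang, ``The exact memory--rate tradeoff for three-user secure coded caching,'' arXiv:2611.06311, 2026.

\bibitem{mn}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{uncoded}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

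\bibitem{factor2}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{tian}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, 2018.

\bibitem{suthan}
H.~H. Suthan~C, I.~Chugh, and P.~Krishnan, ``An improved secretive coded caching scheme exploiting common demands,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017.

\bibitem{endpoints}
H.~Fang, N.~Liu, and W.~Kang, ``Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate,'' arXiv:2504.19601, 2025.

\bibitem{joint}
H.~Fang, N.~Liu, and W.~Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998, 2026.

\bibitem{cfl}
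Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol.~10, no.~17, 2016.
\end{thebibliography}
\end{document}
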